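\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,setspace,palatino}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\setlist{itemsep=2pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\tv}[1]{\lVert#1\rVert}

\title{\textbf{\Large How Much Can Public Information Divide?\\ Two Theorems on Bayesian Disagreement and Applications}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent I study how public information changes the true average disagreement between Bayesians who share a prior but hold private signals. States and signals are finite, and public signals are independent of private ones given the state. If the state and the private signals are affiliated, a more informative experiment with monotone likelihood ratios lowers the symmetrized Kullback--Leibler divergence between any two agents' beliefs (for full-support private signals). It also lowers the absolute gap between their forecasts if they are equally informed or the state is binary. For other pairs the gap can nearly double, but it cannot more than quadruple. Without ordering requirements, no nontrivial continuous measure that obeys the data-processing inequality always falls. Nevertheless, if private signals are conditionally independent, no experiment multiplies average total-variation disagreement by more than four. I apply the results to forecast surveys and to public debate.
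\end{abstract}

\newpage
\onehalfspacing

\section{Introduction}

Forecasters who have seen different evidence make different forecasts. Suppose an agency now releases a report that all of them read. Should their forecasts move closer together? In the standard normal model with equally precise private signals they do, whatever the report says. That model guides much of the work on dispersion in surveys \citep[e.g.,][]{PT10,CG12}. But common evidence can also drive Bayesians apart \citep{AM12,Kondor12,BD19,LP19}. When must public information reduce disagreement? And when it need not, how much disagreement can it create?

\citet{KLS21}, hereafter KLS, answer a subjective version of the first question. If Anne's and Bob's priors are likelihood-ratio ordered, then each expects a more informative experiment with monotone likelihood ratios to narrow the gap between their posterior means. KLS call this \emph{information validates the prior} (IVP). The two expectations are taken under different probabilities, so IVP does not say what will in fact happen on average.

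When beliefs differ because of private information there is a true distribution, the common prior, and the question has an objective version. It cannot be settled by applying IVP to each pair of beliefs. If Anne and Bob have both seen good news, an observer who knows both signals can be more optimistic than either, and can correctly expect them to drift apart. This paper answers the objective versions of both questions. Throughout, states and signals are finite, and the public signal is independent of the private ones given the state.

\paragraph{Ordered information.} Suppose the state and the private signals are affiliated, and the public experiment has monotone likelihood ratios. Theorem~\ref{thm:ordered} shows that such an experiment leaves less average disagreement than any of its garblings. This holds for any two agents with full-support signals when disagreement is the symmetrized Kullback--Leibler divergence between their beliefs. If the agents are equally informed, or the state is binary, it also holds for the absolute gap between their posterior means:
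\[
\E\abs{m_i^{s}-m_j^{s}}\le \E\abs{m_i^{\tilde s}-m_j^{\tilde s}},
\]
where $s$ is the public signal and $\tilde s$ is a garbling of it. For unequally informed agents this inequality can fail, but never by more than a factor of four.

\paragraph{Arbitrary information.} Now drop all ordering requirements. The state may have many dimensions, and the experiment may be designed to divide. Theorem~\ref{thm:general} shows that every nontrivial continuous measure of disagreement satisfying the data-processing inequality is sometimes raised by public information. But it also gives a universal limit. If private signals are conditionally independent, then for \emph{every} experiment,
\[
\E\tv{\beta_i^s-\beta_j^s}\le 4\,\E\tv{\beta_i-\beta_j},
\]
where $\beta_i$ and $\beta_i^s$ are agent $i$'s beliefs before and after the signal, and $\tv{\cdot}$ is total variation distance. The constant does not depend on the prior, the number of states, or the strength of any signal. Such agents cannot be taken from near-agreement about the state to substantial average disagreement.

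In each theorem the best constant lies between two and four. I do not determine it in general.

\paragraph{Applications.} Two applications illustrate the results.

\paragraph{\emph{Forecast surveys.}} Section~\ref{sec:surveys} asks which convex indices of dispersion must fall, on average, when equally informed forecasters with affiliated signals receive public news with monotone likelihood ratios. They are exactly the generalized Gini indices (Proposition~\ref{prop:index}). The variance is not among them, and it can rise by an arbitrarily large factor.

\paragraph{\emph{Public debate.}} Section~\ref{sec:debate} lets public information be endogenous. Agents with conditionally independent signals talk, perhaps strategically, while outside sources release evidence in response. As long as strategies are commonly known, average total-variation disagreement never exceeds sixteen times its initial level (Proposition~\ref{prop:debate}).

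\section{Public Information and Disagreement}
\label{sec:main}

There is a finite set of states $\Omega$, and there are $n\ge2$ agents. Agent $i$ privately observes a signal $t_i$ from a finite set. An \emph{environment} is a common prior $p$ over $(\omega,t)$, where $t=(t_1,\ldots,t_n)$. Each state, and each value of each signal, has positive probability. Agent $i$'s signal has \emph{full support} if $p(t_i|\omega)>0$ for all $t_i$ and $\omega$. Agents are \emph{equally informed} if, in each state, their signals have the same marginal distribution.

An \emph{experiment} $\mathcal E$ draws a public signal $s$ from a finite set with probabilities $k(s|\omega)$, independently of $t$ given $\omega$. It is \emph{more informative} than $\tilde{\mathcal E}$ if the latter's signal $\tilde s$ can be produced by garbling $s$ \citep{Blackwell53}. I always produce $\tilde s$ in that way.

Write $\beta_i$ for agent $i$'s belief about $\omega$ given $t_i$, and $\beta_i^s$ for her belief given $(t_i,s)$. When $\Omega\subset\Reals$, their means $m_i$ and $m_i^s$ are her \emph{forecasts}. The operator $\E$ averages over all variables under their true distribution. Besides the forecast gap, I use total variation distance and the symmetrized Kullback--Leibler divergence,
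\[
\tv{\beta-\beta'}\equiv\frac12\sum_\omega\abs{\beta(\omega)-\beta'(\omega)},\qquad
J(\beta,\beta')\equiv\sum_\omega\bigl(\beta(\omega)-\beta'(\omega)\bigr)\log\frac{\beta(\omega)}{\beta'(\omega)}.
\]
The latter is applied to beliefs with a common support, over which the sum runs.

\subsection{Ordered information}

An environment is \emph{ordered} if states and private signals are real numbers and are affiliated:
\[
p(z\vee z')\,p(z\wedge z')\ge p(z)\,p(z')\quad\text{for all values $z,z'$ of $(\omega,t)$.}
\]
An experiment is an \emph{MLRP-experiment} if its signals are real numbers and have the monotone likelihood-ratio property: $k(s'|\omega')k(s|\omega)\ge k(s'|\omega)k(s|\omega')$ whenever $s'>s$ and $\omega'>\omega$. Conditionally independent private signals with the MLRP form an ordered environment, but correlation given the state is also allowed. Monotonicity is meant in the weak sense throughout.

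\begin{theorem}
\label{thm:ordered}
Let the environment be ordered, and let $\mathcal E$ be an MLRP-experiment that is more informative than $\tilde{\mathcal E}$. Fix two agents $i$ and $j$.
\begin{enumerate}[label=(\roman*)]
\item If their signals have full support, then $\E[J(\beta_i^s,\beta_j^s)]\le \E[J(\beta_i^{\tilde s},\beta_j^{\tilde s})]$.
\item If they are equally informed, or if $\abs{\Omega}=2$, then $\E\abs{m_i^s-m_j^s}\le\E\abs{m_i^{\tilde s}-m_j^{\tilde s}}$.
\item In all cases, $\E\abs{m_i^s-m_j^s}\le4\,\E\abs{m_i^{\tilde s}-m_j^{\tilde s}}$. If $\tilde{\mathcal E}$ is uninformative and $(t_i,t_j)$ has the same unconditional distribution as $(t_j,t_i)$, then $4$ can be replaced by $2$, and by no smaller constant.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. The idea behind parts (i) and (ii) is to express disagreement as the perceived gain from a bet. A \emph{monotone bet} is a list of payments $\Psi_i(\omega,t)$ with $\sum_i\Psi_i=0$ such that, for $\omega'>\omega$, the stake $\Psi_i(\omega',t)-\Psi_i(\omega,t)$ is decreasing in $t_{-i}$. That is, an agent bets less on high states when the others are more optimistic. Let each agent evaluate her payments with her own belief, without drawing inferences from the terms. The average total gain is
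\[
V(\mathcal E)\equiv\E\Bigl[\sum_i\sum_{\omega'}\beta_i^s(\omega')\Psi_i(\omega',t)\Bigr].
\]
The bet is only an accounting device; no one need accept it.

\begin{lemma}
\label{lem:bet}
In an ordered environment, if $\mathcal E$ is an MLRP-experiment that is more informative than $\tilde{\mathcal E}$, then $V(\mathcal E)\le V(\tilde{\mathcal E})$ for every monotone bet.
\end{lemma}

Realized payments sum to zero, so $V$ is the sum of the amounts by which the agents overestimate their winnings. Each overestimate is a covariance, conditional on what that agent knows, between the state and an increasing function of the others' signals. An MLRP signal explains part of this covariance. This last step is the logic of IVP and of the linkage principle of \citet{MW82a}. Indeed, Lemma~\ref{lem:bet} contains IVP for finite experiments.\footnote{Let Bob's prior $\beta_B$ likelihood-ratio dominate Anne's prior $\beta_A$. Take $\beta_B$ as the common prior and leave Bob uninformed. Let Anne observe $t_A=0$ with probability $c\beta_A(\omega)/\beta_B(\omega)$, for small $c>0$, and $t_A=1$ otherwise. For the bet $\Psi_B=-\Psi_A=\omega\mathbf 1\{t_A=0\}$, $V/c$ is the amount by which Anne expects Bob's posterior mean to exceed her prior mean.}

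To use the lemma, one needs a bet that measures disagreement and whose terms do not vary with the public signal. For $J$, the bet pays the log-likelihood ratio of the two private signals. For the forecast gap, the optimist buys one unit of the state from the pessimist. The conditions of part (ii) ensure that public information never reverses these roles.

Part (iii) needs a different argument, because the roles can reverse. The proof compares the forecast gap with the amount that each agent would learn from the other's signal. Public information reduces the second quantity, as \citet{MW82b} showed in their study of an informed bidder's profit. The main step is an inequality for the joint distribution of the agents' ranks (Lemma~\ref{lem:ranks}), which bounds that quantity by a multiple of the initial gap.

\subsection{Arbitrary information}

One might hope to dispense with the ordering requirements by choosing a better measure. Call $d$ a \emph{regular measure} if it assigns a number $d(\beta,\beta')\ge0$ to each pair of beliefs on each finite set, and:
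\begin{itemize}
\item $d$ is continuous, $d(\beta,\beta)=0$, and $d$ is not identically zero;
\item $d(\beta M,\beta'M)\le d(\beta,\beta')$ for every stochastic matrix $M$.
\end{itemize}
The second condition is the data-processing inequality: agents disagree no more about a consequence of the state than about the state itself. Total variation, Hellinger distance, and Jensen--Shannon divergence are all regular.

\begin{theorem}
\label{thm:general}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every regular measure $d$, there are an environment with three states and two conditionally i.i.d.\ binary signals, and an experiment, such that $\E[d(\beta_1^s,\beta_2^s)]>\E[d(\beta_1,\beta_2)]$.
\item In any environment in which $t_i$ and $t_j$ are independent given the state, if $\mathcal E$ is more informative than $\tilde{\mathcal E}$, then
\[
\E\tv{\beta_i^s-\beta_j^s}\le4\,\E\tv{\beta_i^{\tilde s}-\beta_j^{\tilde s}}.
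\]
No constant below $2$ can replace $4$.
\end{enumerate}
\end{theorem}

Part (ii) rests on a quantity that stays within a fixed factor of disagreement and that every experiment reduces. Let $f_\omega$ and $g_\omega$ be the distributions of $t_i$ and $t_j$ in state $\omega$. Define
\begin{equation}
\label{e:G}
G_i\equiv\E\Bigl[\sum_{\omega,\omega'}\beta_i(\omega)\beta_i(\omega')\tv{g_\omega-g_{\omega'}}\Bigr],
\end{equation}
and define $G_j$ in the same way from $\beta_j$ and $f$. In words, draw two states from $i$'s belief and ask how well $j$'s signal tells them apart. The expression in brackets is a quadratic entropy in the sense of \citet{Rao82}.

\begin{lemma}
\label{lem:sandwich}
Suppose $t_i$ and $t_j$ are independent given the state, and let $\beta_{ij}$ be the belief given both. Then
\[
\E\tv{\beta_{ij}-\beta_i}\le G_i\le2\,\E\tv{\beta_i-\beta_j}.
\]
\end{lemma}

So $G_i+G_j$ lies between one and four times average disagreement. Each term is the average of a concave function of a single agent's belief, and therefore falls with any information.

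\subsection{Discussion}

The following example shows how disagreement can rise, and why Theorem~\ref{thm:general} must refer to whole beliefs.

\begin{example}
\label{eg:double}
The states $-1,0,1$ have probabilities $\eta,1-2\eta,\eta$, with $\eta$ small. A \emph{sign signal} is high in state $1$, low in state $-1$, and a fair coin in state $0$; it has the MLRP. The public signal is a sign signal. Bob is uninformed, so afterwards he puts probability $2\eta$ on the one extreme state that remains possible.
\begin{enumerate}[label=(\alph*)]
\item Suppose Anne observes the state. The average forecast gap rises from $2\eta$ to $4\eta(1-2\eta)$. The environment is ordered. It meets the symmetry condition of Theorem~\ref{thm:ordered}(iii) if Bob's signal is independent noise with the same distribution as the state.
\item Suppose Anne observes a conditionally independent sign signal. Average total variation distance rises from $\eta$ to $2\eta(1-2\eta)$.
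\item Suppose Anne learns only whether $\omega=0$, so the environment is not ordered. Both forecasts are initially zero, and the average gap rises to $4\eta(1-2\eta)$.\hfill$\diamond$
\end{enumerate}
\end{example}

Case (c) is the mechanism of \citet{AM12}: public evidence turns disagreement on one question into disagreement on another. Theorem~\ref{thm:general} limits this mechanism. With conditionally independent signals, the later average disagreement about the probability of any event is at most four times the initial average distance between beliefs. Since distances are at most one, the bound has force when the initial average is below one quarter.

Appendix~\ref{app:supp} shows that the experiment's MLRP cannot be dropped from Theorem~\ref{thm:ordered}(i), and that conditional independence cannot be dropped from Theorem~\ref{thm:general}(ii). One can always restore conditional independence by including the private signals in the state. The theorem then concerns beliefs about this larger state.

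\citet{Zanardo17} obtains results like IVP for a family of divergences; like KLS, he takes expectations under one agent's belief. \citet{BD62} concern agreement in the limit of many observations. Lemma~\ref{lem:sandwich} is related to the findings of \citet{FNW23} and \citet{KS23} that, when signals are substitutes, agents near consensus have little left to learn from one another. Their subject is communication between the agents, to which I return in Section~\ref{sec:debate}.

\section{Forecast Surveys}
\label{sec:surveys}

\paragraph{Model.} A survey collects the forecasts $m^s=(m_1^s,\ldots,m_n^s)$ of $n$ equally informed forecasters in an ordered environment. An analyst summarizes them with a \emph{dispersion index}: a convex, symmetric function $\Phi:\Reals^n\to[0,\infty)$ that vanishes when all forecasts coincide. Write $m_{(1)}\le\cdots\le m_{(n)}$ for the sorted forecasts. Adapting the terminology of \citet{Weymark81}, call $\Phi$ a \emph{generalized Gini index} if
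\[
\Phi(m)=\sum_{r=1}^n w_r m_{(r)}\quad\text{with}\quad w_1\le\cdots\le w_n\ \text{ and }\ \sum_rw_r=0.
\]

\paragraph{Comparative statics.} Say that $\Phi$ \emph{falls with information} if $\E[\Phi(m^s)]\le\E[\Phi(m^{\tilde s})]$ in every such environment, whenever $\mathcal E$ is an MLRP-experiment more informative than $\tilde{\mathcal E}$.

\begin{proposition}
\label{prop:index}
A dispersion index falls with information if and only if it is a generalized Gini index. Any other dispersion index is strictly raised, on average, by some MLRP-experiment in some ordered environment with three states and conditionally i.i.d.\ signals.
\end{proposition}

The mean absolute difference, the range, and the mean absolute deviation from the median all qualify. The variance does not, and neither does the standard deviation when $n\ge3$. Example~\ref{eg:variance} shows that the average variance can rise by any factor, even with a binary state.

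\paragraph{Implications.} Divergent revisions after announcements have been read as evidence that forecasters interpret news differently \citep{KP95}. Proposition~\ref{prop:index} gives a test that needs no parametric assumptions. Consider forecasts of a fixed outcome just before and just after an announcement, with no new private information in between. A rise in the average variance is consistent with the model. A rise in the average of any generalized Gini index is not.

The proposition also covers the most optimistic forecast. Take $\Phi(m)=\max_im_i-\frac1n\sum_im_i$, whose average is $\E[\max_im_i^s]-\E[\omega]$. This is the winner's curse of someone who wins an asset by having the highest estimate and does not correct for that fact. In the present model, a more informative MLRP-experiment always reduces it.

\section{Public Debate}
\label{sec:debate}

\paragraph{Model.} Let all private signals be independent given the state, and impose no ordering. A \emph{debate} has finitely many rounds. In each round, the public history determines which of two things happens.
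\begin{itemize}
\item An agent sends a public message, with probabilities that depend on her private signal and the history.
\item An outside source releases a public signal, with probabilities that depend on the state and the history.
\end{itemize}
Message and signal sets are finite, and all randomizations are independent. The rules and strategies are commonly known, as in an equilibrium. Preferences are unrestricted: agents may lie, and a source may know the state and wish to divide them. Let $z$ be the transcript, and let $\beta_i^z$ be agent $i$'s belief given $(t_i,z)$.

\begin{proposition}
\label{prop:debate}
In any debate, for any agents $i$ and $j$,
\[
\E\tv{\beta_i^z-\beta_j^z}\le16\,\E\tv{\beta_i-\beta_j}.
\]
If neither $i$ nor $j$ speaks, $16$ can be replaced by $4$.
\end{proposition}

\paragraph{Discussion.} The bound does not depend on the number of rounds or participants, so increases in disagreement cannot be compounded without limit. It also controls the whole path. Stop the debate the first time that expected disagreement, conditional on the public history, reaches $\lambda$. The stopped process is itself a debate. Hence the probability that $\lambda$ is ever reached is at most $16\,\E\tv{\beta_i-\beta_j}/\lambda$.

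\citet{FNW23} show that near-agreement between two agents persists through further conversation under their ``rectangle substitutes'' condition, with a cube-root bound for the squared forecast gap. Proposition~\ref{prop:debate} uses a different hypothesis and a different measure. Its bound is linear, and it allows new evidence about the state.

\section{Conclusion}

Under familiar ordering requirements, public information reduces the disagreement that actually occurs between privately informed agents, provided disagreement is measured suitably. Without those requirements it may raise disagreement. But for conditionally independent signals, it can raise average total variation distance by only a bounded factor.

The best constants in Theorem~\ref{thm:ordered}(iii) and Theorem~\ref{thm:general}(ii) remain open. I know of no example, under the hypotheses of either result, in which disagreement more than doubles.

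\appendix

\section{Proofs}
\label{app:proofs}

I use the following standard facts about affiliated variables \citep{KR80,MW82a}. Affiliation is preserved by taking marginals, by conditioning on the values of some variables, and by multiplying the probability mass function by a function of one variable. The expectation of an increasing function of the variables, conditional on some of them, is increasing in the conditioning values on their support.

In an ordered environment with an MLRP-experiment, $(\omega,t,s)$ is affiliated, because both factors of $p(\omega,t)k(s|\omega)$ satisfy the defining inequality. I also use Chebyshev's inequality: two increasing functions of one real random variable have nonnegative covariance.

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
List the states as $\omega_1<\cdots<\omega_L$. For $l<L$ let
\[
h_l\equiv\mathbf 1\{\omega>\omega_l\},\qquad \psi_{il}(t)\equiv\Psi_i(\omega_l,t)-\Psi_i(\omega_{l+1},t).
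\]
Then $\psi_{il}$ is increasing in $t_{-i}$, and $\Psi_i(\omega,t)=\Psi_i(\omega_1,t)-\sum_l\psi_{il}(t)h_l$. Agent $i$'s perceived gain minus her realized payment is therefore $\sum_l\psi_{il}(t)\,(h_l-\E[h_l|t_i,s])$. Realized payments sum to zero, so
\[
V(\mathcal E)=\sum_{i,l}\E\bigl[\Cov(\psi_{il},h_l\mid t_i,s)\bigr].
\]
The same formula holds for $\tilde{\mathcal E}$. Since $\tilde s$ is independent of $(\omega,t)$ given $s$, the law of total covariance gives
\[
V(\tilde{\mathcal E})-V(\mathcal E)=\sum_{i,l}\E\Bigl[\Cov\bigl(\E[\psi_{il}|t_i,s],\,\E[h_l|t_i,s]\bigm| t_i,\tilde s\bigr)\Bigr].
\]
For fixed $t_i$, both inner expectations are increasing in $s$ by affiliation. Each covariance is thus nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}(i) and (ii)]
In each case take $\Psi_j=-\Psi_i$, let all other payments be zero, and apply Lemma~\ref{lem:bet}.

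For (i), let $\Psi_i=\log p(t_i|\omega)-\log p(t_j|\omega)$. The bet is monotone because each of the pairs $(\omega,t_i)$ and $(\omega,t_j)$ is affiliated. After any public signal $s$, the two beliefs have the same support. On it, $\log(\beta_i^s(\omega)/\beta_j^s(\omega))$ differs from $\Psi_i$ by a term that does not depend on $\omega$. Hence $V=\E[J(\beta_i^s,\beta_j^s)]$ for every experiment.

For (ii) with equally informed agents, let $\Psi_i=\omega\sgn(t_i-t_j)$, which is monotone. After any public signal, the two forecasts are given by the same increasing function of the agent's own signal. Hence $V=\E\abs{m_i^s-m_j^s}$ for every experiment.

For (ii) with a binary state, let $\Psi_i=\omega\sgn(m_i-m_j)$. This is monotone because each initial forecast is increasing in the agent's signal. After any public signal, the two new forecasts are given by the same increasing function of the initial forecast. Again $V=\E\abs{m_i^s-m_j^s}$.
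\end{proof}

For part (iii), write $x=t_i$, $y=t_j$, and $v(x,y)\equiv\E[\omega|x,y]$. Let $y'$ be an independent copy of $y$ given $x$, and let $x'$ be an independent copy of $x$ given $y$. Define
\[
\Gamma\equiv\E\abs{v(x,y)-v(x,y')}+\E\abs{v(x,y)-v(x',y)}.
\]
Let $X$ be the rank of $x$ from the top: given $x$, it is uniform between $\Pr(t_i>x)$ and $\Pr(t_i\ge x)$. Define $Y$ from $y$ likewise, with independent randomization. Both ranks are uniform on $[0,1]$. Each determines the corresponding signal almost surely, so $m_i$ and $m_j$ can be regarded as decreasing functions on $[0,1]$.

\begin{lemma}
\label{lem:ranks}
In an ordered environment, $\Gamma\le\E\abs{m_i(X)-m_i(Y)}+\E\abs{m_j(X)-m_j(Y)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to indicators.} The function $v$ is increasing on the support of $(x,y)$. Extend it to all pairs by taking its maximum over support points below the pair, or its overall minimum if there are none. The extension is increasing, so it is a constant plus a nonnegative combination of indicators of upper sets. The conditional expectations of each such indicator given $x$, and given $y$, are increasing. Within each absolute value in the lemma, the contributions of these indicators therefore have the same sign. Both sides are additive over the combination, and it suffices to treat one indicator.

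The rank intervals divide $[0,1]^2$ into a grid. In rank coordinates, the indicator is that of a lower set $S$ made of grid cells. Let $a(\xi)\equiv\Pr(S|X=\xi)$ and $b(\zeta)\equiv\Pr(S|Y=\zeta)$; these decreasing functions play the roles of $m_i$ and $m_j$. Then
\[
\Gamma=2\int_0^1(a-a^2)+2\int_0^1(b-b^2),\qquad
\E\abs{a(X)-a(Y)}=2\int_0^1a-2\,\E[a(X\vee Y)],
\]
and the second formula also holds for $b$. So the claim is that
\begin{equation}
\label{e:key}
\int_0^1a^2+\int_0^1b^2\ \ge\ \E[a(X\vee Y)]+\E[b(X\vee Y)].
\end{equation}

\emph{Step 2: A path along the boundary of $S$.} For $\xi,\zeta\ge0$ let $Q(\xi,\zeta)\equiv\Pr(X\le\xi,Y\le\zeta)$. This function is bilinear on each cell. Let $A$ and $B$ be its right derivatives in $\xi$ and in $\zeta$. Inside a column of the grid, $A=\Pr(Y\le\zeta|X=\xi)$, and $A=0$ for $\xi\ge1$. Thus $A$ is increasing in $\zeta$ and, by affiliation, decreasing in $\xi$. Symmetrically, $B$ is increasing in $\xi$, decreasing in $\zeta$, and zero for $\zeta\ge1$. In particular, $Q$ is concave in each variable.

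Follow the staircase that bounds $S$ from $(0,1)$ to $(1,0)$, moving right or down along grid edges, including the sides of the square where necessary. On a horizontal edge, $A$ is constant and equal to $a(\xi)$, while $B$ is affine; $A$ may jump down at the edge's end. On a vertical edge, $B$ may jump up at the start and is then constant and equal to $b(\zeta)$, while $A$ is affine. At each jump, hold $(\xi,\zeta)$ fixed and let the jumping variable move linearly between its two values.

Now $(\xi,\zeta,A,B)$ traces a continuous polygonal path. Along it,
\[
\mathrm dA\le0,\qquad \mathrm dB\ge0,\qquad \mathrm dQ=A\dd\xi+B\dd\zeta.
\]
The path starts with $\xi=Q=B=0$ and ends with $\zeta=Q=A=0$. At every point, $A$ is a supergradient of $Q(\cdot,\zeta)$ at $\xi$, and $B$ is a supergradient of $Q(\xi,\cdot)$ at $\zeta$. Let $F(u)\equiv Q(u,u)$, the distribution function of $X\vee Y$. The supergradient property gives
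\begin{equation}
\label{e:tangent}
F(\xi)\le Q+(\xi-\zeta)B,\qquad F(\zeta)\le Q+(\zeta-\xi)A.
\end{equation}

\emph{Step 3: Integration.} The quantity $\Pi\equiv Q\cdot(A-B)+(\xi-\zeta)AB$ vanishes at both ends of the path. Its differential is
\[
\mathrm d\Pi=A^2\dd\xi-B^2\dd\zeta+\bigl[Q+(\xi-\zeta)B\bigr]\dd A-\bigl[Q+(\zeta-\xi)A\bigr]\dd B.
\]
Integrate along the path, apply \eqref{e:tangent}, and integrate by parts:
\begin{align*}
\int_0^1a^2+\int_0^1b^2
&=\int\bigl[Q+(\xi-\zeta)B\bigr](-\mathrm dA)+\int\bigl[Q+(\zeta-\xi)A\bigr]\dd B\\
&\ge\int F(\xi)(-\mathrm dA)+\int F(\zeta)\dd B\\
&=\int A\dd F(\xi)-\int B\dd F(\zeta)\ =\ \int_0^1a\dd F+\int_0^1b\dd F.
\end{align*}
There are no boundary terms because $F(\xi)A$ and $F(\zeta)B$ vanish at both ends. This proves \eqref{e:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}(iii)]
Conditioning on a value of $\tilde s$ multiplies the mass function of $(\omega,t,s)$ by a function of $s$. This preserves affiliation, which is all that the argument uses, and leaves the forecasts $m_i^s$ and $m_j^s$ unchanged. So we may assume that $\tilde{\mathcal E}$ is uninformative. Let $D\equiv\E\abs{m_i(X)-m_j(Y)}$ be the initial gap.

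Let $v(x,y,s)\equiv\E[\omega|x,y,s]$. Define $\Gamma^{\mathcal E}$ like $\Gamma$, but using this function, and drawing the copies given $(x,s)$ and $(y,s)$ respectively. By the triangle inequality and Jensen's inequality,
\begin{equation}
\label{e:first}
\E\abs{m_i^s-m_j^s}\le\E\abs{v(x,y,s)-m_i^s}+\E\abs{v(x,y,s)-m_j^s}\le\Gamma^{\mathcal E}.
\end{equation}

Next, $\Gamma^{\mathcal E}\le\Gamma$. This is in essence due to \citet{MW82b}; here is a direct proof. By symmetry it suffices to compare the first terms. Condition on $x$ and omit it from the notation. Let $T$ be the smaller of two draws of $y$ that are independent given $s$. Let $T^\circ$ be the smaller of two unconditionally independent draws. Since $\abs{c-c'}=c+c'-2\min\{c,c'\}$ and $v$ is increasing, we need $\E[v(T,s)]\ge\E[v(T^\circ)]$. We have
\[
\Pr(T=u,s)=\Pr(y=u,s)\,\bigl[\Pr(y\ge u|s)+\Pr(y>u|s)\bigr].
\]
Both the bracket and $v(u,s)$ are increasing in $s$. Chebyshev's inequality gives
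\[
\E[v(u,s)|T=u]\ge\E[v(u,s)|y=u]=v(u).
\]
Also, $\Pr(T>u)=\E[\Pr(y>u|s)^2]\ge\Pr(y>u)^2=\Pr(T^\circ>u)$. Hence $\E[v(T,s)]\ge\E[v(T)]\ge\E[v(T^\circ)]$, as needed.

Combining this with \eqref{e:first} and Lemma~\ref{lem:ranks},
\begin{equation}
\label{e:second}
\E\abs{m_i^s-m_j^s}\le\E\abs{m_i(X)-m_i(Y)}+\E\abs{m_j(X)-m_j(Y)}.
\end{equation}
Among all couplings of two distributions on $\Reals$, the comonotone one minimizes the expected absolute difference. So $\E\abs{m_j(Y)-m_i(Y)}\le D$, and the triangle inequality gives $\E\abs{m_i(X)-m_i(Y)}\le2D$. The same bound holds for $j$. The right-hand side of \eqref{e:second} is thus at most $4D$.

Finally, suppose $(t_i,t_j)$ is distributed as $(t_j,t_i)$. Then $(X,Y)$ is distributed as $(Y,X)$. The two differences on the right of \eqref{e:second} have the same sign, so that side equals
\[
\E\bigl\lvert[m_i(X)-m_j(Y)]+[m_j(X)-m_i(Y)]\bigr\rvert\le2D.
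\]
Example~\ref{eg:double}(a), with $\eta\to0$, shows that $2$ cannot be lowered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Let $\Omega=\{0,1,2\}$, and let $e_0$ be the point mass on state $0$. If $\beta(0)=1-q$, then the pairs $(\beta,e_0)$ and $((1-q,q),(1,0))$ are images of each other under stochastic matrices: merge states $1$ and $2$, or split the merged state in the proportions given by $\beta$. Hence
\[
d(\beta,e_0)+d(e_0,\beta)=\phi(q)
\]
for a continuous function $\phi$ on $[0,1]$ with $\phi(0)=0$. Every pair of beliefs is an image of two distinct point masses, and $d$ is not identically zero, so $\phi(1)>0$.

Let each private signal be high with probability $\eta$, $1/3$, and $2/3$ in the three states. For $w=(w_0,w_1,w_2)\in(0,\infty)^3$, give the states the unnormalized prior weights $(w_0,\,3\eta w_1,\,\tfrac32\eta w_2)$. Let $D_\eta(w)$ be the average of $d(\beta_1,\beta_2)$ multiplied by the total weight.

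The agents disagree only if one signal is high and the other is low. Each of those two events has weight $\eta[(1-\eta)w_0+\tfrac23w_1+\tfrac13w_2]$. The belief after a high signal is proportional to $w$, and the belief after a low signal tends to $e_0$ as $\eta\to0$. Therefore
\[
\frac{D_\eta(w)}{\eta}\ \longrightarrow\ \Lambda(w)\equiv\Bigl(w_0+\frac23w_1+\frac13w_2\Bigr)\,\phi\Bigl(\frac{w_1+w_2}{w_0+w_1+w_2}\Bigr).
\]

Suppose no experiment raises average disagreement in any of these environments. Given $w=w'+w''$, consider the binary experiment whose first signal has probability $w'_\omega/w_\omega$ in state $\omega$. It shows that $D_\eta(w')+D_\eta(w'')\le D_\eta(w)$. So $\Lambda$ is superadditive. Being homogeneous of degree one, it is concave.

On the simplex $w_0+w_1+w_2=1$, use the coordinates $q=w_1+w_2$ and $r=\tfrac13w_1+\tfrac23w_2$. Then $\Lambda=(1-r)\phi(q)$ on the open region $0<q<1$, $q/3<r<2q/3$. Holding $r$ fixed shows that $\phi$ is locally concave, hence concave, on $(0,1)$. Now fix $q$, and put $r=q/2$ and $\kappa=q/12$. For small $h>0$, concavity at the midpoint of $(q+h,r\pm\kappa)$ and $(q-h,r\mp\kappa)$ gives
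\[
\kappa\,\abs{\phi(q+h)-\phi(q-h)}\le(1-r)\bigl[2\phi(q)-\phi(q+h)-\phi(q-h)\bigr].
\]
Divide by $h$ and let $h\to0$. It follows that $\phi'(q)=0$ wherever the derivative exists. A concave function with this property is constant on $(0,1)$. This contradicts continuity and $\phi(0)<\phi(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Write $x=t_i$ and $y=t_j$. By conditional independence,
\[
p(\omega,x,y)=p(x)\beta_i(\omega|x)g_\omega(y),\qquad p(y|x)=\sum_{\omega'}\beta_i(\omega'|x)g_{\omega'}(y).
\]
The first inequality follows from convexity of the norm:
\[
\E\tv{\beta_{ij}-\beta_i}=\sum_{x,\omega}p(x)\beta_i(\omega|x)\,\Bigl\lVert g_\omega-\sum_{\omega'}\beta_i(\omega'|x)g_{\omega'}\Bigr\rVert\le G_i.
\]

For the second, draw $(\omega,x,y)$ from $p$, and then draw a second state $\omega'$ from either $i$'s belief or $j$'s. The two resulting distributions of $(\omega,x,y,\omega')$ are at total variation distance $D\equiv\E\tv{\beta_i-\beta_j}$. Their marginals on $(\omega,\omega',y)$ are
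\begin{align*}
R_i(\omega,\omega',y)&=\Bigl[\sum_xp(x)\beta_i(\omega|x)\beta_i(\omega'|x)\Bigr]\,g_\omega(y),\\
R_j(\omega,\omega',y)&=p(y)\beta_j(\omega|y)\beta_j(\omega'|y),
\end{align*}
so $\tv{R_i-R_j}\le D$. Let $R_i^*$ be $R_i$ with $\omega$ and $\omega'$ exchanged. The exchange leaves $R_j$ unchanged, so $\tv{R_i^*-R_j}\le D$ as well. The bracket in $R_i$ is symmetric in $(\omega,\omega')$, and so $G_i=\tv{R_i-R_i^*}\le2D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Let $G_i^{\mathcal E}$ be given by \eqref{e:G} with $\beta_i^s$ in place of $\beta_i$. Then $G_i^{\mathcal E}=\E[H(\beta_i^s)]$, where
\[
H(\beta)\equiv\sum_{\omega,\omega'}\beta(\omega)\beta(\omega')\tv{g_\omega-g_{\omega'}}
=\sum_y\int_0^1\beta(\Omega_{y,u})\bigl(1-\beta(\Omega_{y,u})\bigr)\dd u
\]
and $\Omega_{y,u}\equiv\{\omega:g_\omega(y)>u\}$. The last expression shows that $H$ is concave. Since $\beta_i^{\tilde s}=\E[\beta_i^s|t_i,\tilde s]$, Jensen's inequality gives $G_i^{\mathcal E}\le G_i^{\tilde{\mathcal E}}$. The same holds for $j$.

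Conditioning on a public signal changes the prior over states, but preserves $f$, $g$, and conditional independence. So Lemma~\ref{lem:sandwich} applies given each $s$ and given each $\tilde s$. With the triangle inequality, it yields
\[
\E\tv{\beta_i^s-\beta_j^s}\le G_i^{\mathcal E}+G_j^{\mathcal E}\le G_i^{\tilde{\mathcal E}}+G_j^{\tilde{\mathcal E}}\le4\,\E\tv{\beta_i^{\tilde s}-\beta_j^{\tilde s}}.
\]
Example~\ref{eg:double}(b) rules out constants below $2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
Let $\Phi$ be a generalized Gini index. Let $W_i(t)$ be the average of $w_r$ over the ranks $r$ with
\[
\#\{j:t_j<t_i\}<r\le\#\{j:t_j\le t_i\}.
\]
Both endpoints are decreasing in $t_{-i}$ and $w_r$ is increasing in $r$, so $W_i$ is decreasing in $t_{-i}$. Also $\sum_iW_i=\sum_rw_r=0$. Thus $\Psi_i=W_i(t)\,\omega$ is a monotone bet. After any public signal, all forecasts are given by the same increasing function of the private signal, so $\sum_iW_i(t)m_i^s=\Phi(m^s)$. By Lemma~\ref{lem:bet}, $\Phi$ falls with information.

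Conversely, suppose no MLRP-experiment raises the average of $\Phi$ in any ordered environment with three states and conditionally i.i.d.\ signals. Being convex and finite, $\Phi$ is continuous. It is unchanged when a constant $c$ is added to all forecasts. Indeed, for $\lambda\in(0,1)$,
\[
\Phi(m+c\mathbf 1)\le(1-\lambda)\Phi\Bigl(\frac m{1-\lambda}\Bigr)+\lambda\Phi\Bigl(\frac{c\mathbf 1}\lambda\Bigr),
\]
the right-hand side tends to $\Phi(m)$ as $\lambda\to0$, and $m$ and $c$ are arbitrary.

Take any $u^-,u^+\in\Reals^n$ with increasing entries. I claim that
\begin{equation}
\label{e:mid}
\Phi\bigl(\tfrac12u^-+\tfrac12u^+\bigr)=\tfrac12\Phi(u^-)+\tfrac12\Phi(u^+).
\end{equation}
By adding constants, assume that all entries of $u^-$ are negative and all entries of $u^+$ are positive. Let $\bar u^-$ and $\bar u^+$ be their averages.

Let the states be $\bar u^-/(2\eta)$, $0$, and $\bar u^+/(2\eta)$, with probabilities $\eta$, $1-2\eta$, and $\eta$. In these states, each private signal takes the value $r\in\{1,\ldots,n\}$ with respective probabilities $u^-_r/(n\bar u^-)$, $1/n$, and $u^+_r/(n\bar u^+)$. The first is decreasing in $r$ and the last is increasing, so the environment is ordered. Let the public signal be high in the top state, low in the bottom state, and a fair coin in the middle state.

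As $\eta\to0$, the distribution of $(t,s)$ becomes uniform. The forecast of an agent with signal $r$ tends to $u_r^+$ after the high public signal, to $u_r^-$ after the low one, and to $(u_r^-+u_r^+)/2$ without public information. Write $u_t^\pm\equiv(u^\pm_{t_1},\ldots,u^\pm_{t_n})$. In the limit, our supposition gives
\[
\sum_t\Bigl[\tfrac12\Phi(u_t^-)+\tfrac12\Phi(u_t^+)-\Phi\bigl(\tfrac12u_t^-+\tfrac12u_t^+\bigr)\Bigr]\le0.
\]
Every term is nonnegative by convexity, so every term is zero. The term for $t=(1,\ldots,n)$ gives \eqref{e:mid}.

By \eqref{e:mid}, continuity, and $\Phi(0)=0$, the index equals a linear function $w\cdot u$ on the cone of vectors with increasing entries. Since $\Phi(\mathbf 1)=0$, the weights sum to zero. The cone has interior points, so convexity implies $w\cdot u\le\Phi(u)$ for all $u\in\Reals^n$. Apply this to a strictly increasing vector with entries $r$ and $r+1$ exchanged. Symmetry of $\Phi$ then gives $w_r\le w_{r+1}$. So $\Phi$ is a generalized Gini index.
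\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:debate}]
Write $x=t_i$, $y=t_j$, and $D\equiv\E\tv{\beta_i-\beta_j}$. Multiply the probabilities of the successive rounds and sum over the other agents' signals. By conditional independence, the result has the form
\[
\Pr(z|\omega,x,y)=k_0(z,\omega)\,k_i(z,x)\,k_j(z,y).
\]
If neither agent speaks, then $k_i=k_j=1$. For these two agents $z$ is then the signal of an experiment, and Theorem~\ref{thm:general}(ii) applies.

For the general case I use a standard fact. If beliefs $\beta$ and $\gamma$ are updated on the same signal $z$, and $\gamma$'s support contains $\beta$'s, then
\begin{equation}
\label{e:two}
\sum_z\beta(z)\tv{\beta^z-\gamma^z}\le2\tv{\beta-\gamma},
\end{equation}
where $\beta(z)$ is the probability of $z$ under $\beta$. To verify it, sum the following inequality over $\omega$ and over $z$ with $\beta(z)>0$:
\[
\beta(z)\abs{\beta^z(\omega)-\gamma^z(\omega)}\le\abs{\beta(\omega)-\gamma(\omega)}\Pr(z|\omega)+\abs{\gamma(z)-\beta(z)}\,\gamma^z(\omega).
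\]

Fix $(x,y)$, and apply \eqref{e:two} with $\beta=\beta_{ij}$, $\gamma=\beta_i$, and the likelihoods $\Pr(z|\omega,x,y)$. The update of $\beta_{ij}$ is $\beta_{ij}^z$, the belief given $(x,y,z)$. The other update, $\gamma^z$, is proportional to $\beta_i(\cdot|x)k_0(z,\cdot)$, so it depends only on $(x,z)$. Averaging over $(x,y)$ and using Lemma~\ref{lem:sandwich},
\[
\E\tv{\beta_{ij}^z-\gamma^z}\le2\,\E\tv{\beta_{ij}-\beta_i}\le4D.
\]
Since $\beta_i^z=\E[\beta_{ij}^z|x,z]$, Jensen's inequality gives $\E\tv{\beta_i^z-\gamma^z}\le4D$ too. Hence $\E\tv{\beta_i^z-\beta_{ij}^z}\le8D$. The same bound holds for $j$, and the triangle inequality completes the proof.
\end{proof}

\singlespacing
\begin{thebibliography}{99}

\bibitem[Andreoni and Mylovanov(2012)]{AM12}
Andreoni, J., and T. Mylovanov. 2012. ``Diverging Opinions.'' \emph{American Economic Journal: Microeconomics} 4(1): 209--232.

\bibitem[Beno\^it and Dubra(2019)]{BD19}
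Beno\^it, J.-P., and J. Dubra. 2019. ``Apparent Bias: What Does Attitude Polarization Show?'' \emph{International Economic Review} 60(4): 1675--1703.

\bibitem[Blackwell(1953)]{Blackwell53}
Blackwell, D. 1953. ``Equivalent Comparisons of Experiments.'' \emph{Annals of Mathematical Statistics} 24(2): 265--272.

\bibitem[Blackwell and Dubins(1962)]{BD62}
Blackwell, D., and L. Dubins. 1962. ``Merging of Opinions with Increasing Information.'' \emph{Annals of Mathematical Statistics} 33(3): 882--886.

\bibitem[Coibion and Gorodnichenko(2012)]{CG12}
Coibion, O., and Y. Gorodnichenko. 2012. ``What Can Survey Forecasts Tell Us about Information Rigidities?'' \emph{Journal of Political Economy} 120(1): 116--159.

\bibitem[Frongillo, Neyman, and Waggoner(2023)]{FNW23}
Frongillo, R., E. Neyman, and B. Waggoner. 2023. ``Agreement Implies Accuracy for Substitutable Signals.'' \emph{ACM Conference on Economics and Computation}. arXiv:2111.03278.

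\bibitem[Kandel and Pearson(1995)]{KP95}
Kandel, E., and N. D. Pearson. 1995. ``Differential Interpretation of Public Signals and Trade in Speculative Markets.'' \emph{Journal of Political Economy} 103(4): 831--872.

\bibitem[Karlin and Rinott(1980)]{KR80}
Karlin, S., and Y. Rinott. 1980. ``Classes of Orderings of Measures and Related Correlation Inequalities. I. Multivariate Totally Positive Distributions.'' \emph{Journal of Multivariate Analysis} 10(4): 467--498.

\bibitem[Kartik, Lee, and Suen(2021)]{KLS21}
Kartik, N., F. X. Lee, and W. Suen. 2021. ``Information Validates the Prior: A Theorem on Bayesian Updating and Applications.'' \emph{American Economic Review: Insights} 3(2): 165--182.

\bibitem[Kondor(2012)]{Kondor12}
Kondor, P. 2012. ``The More We Know about the Fundamental, the Less We Agree on the Price.'' \emph{Review of Economic Studies} 79(3): 1175--1207.

\bibitem[Kong and Schoenebeck(2023)]{KS23}
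Kong, Y., and G. Schoenebeck. 2023. ``False Consensus, Information Theory, and Prediction Markets.'' \emph{Innovations in Theoretical Computer Science}. arXiv:2206.02993.

\bibitem[Loh and Phelan(2019)]{LP19}
Loh, I., and G. Phelan. 2019. ``Dimensionality and Disagreement: Asymptotic Belief Divergence in Response to Common Information.'' \emph{International Economic Review} 60(4): 1861--1876.

\bibitem[Milgrom and Weber(1982a)]{MW82a}
Milgrom, P. R., and R. J. Weber. 1982a. ``A Theory of Auctions and Competitive Bidding.'' \emph{Econometrica} 50(5): 1089--1122.

\bibitem[Milgrom and Weber(1982b)]{MW82b}
Milgrom, P. R., and R. J. Weber. 1982b. ``The Value of Information in a Sealed-Bid Auction.'' \emph{Journal of Mathematical Economics} 10(1): 105--114.

\bibitem[Patton and Timmermann(2010)]{PT10}
Patton, A. J., and A. Timmermann. 2010. ``Why Do Forecasters Disagree? Lessons from the Term Structure of Cross-Sectional Dispersion.'' \emph{Journal of Monetary Economics} 57(7): 803--820.

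\bibitem[Rao(1982)]{Rao82}
Rao, C. R. 1982. ``Diversity and Dissimilarity Coefficients: A Unified Approach.'' \emph{Theoretical Population Biology} 21(1): 24--43.

\bibitem[Weymark(1981)]{Weymark81}
Weymark, J. A. 1981. ``Generalized Gini Inequality Indices.'' \emph{Mathematical Social Sciences} 1(4): 409--430.

\bibitem[Zanardo(2017)]{Zanardo17}
Zanardo, E. 2017. ``How to Measure Disagreement?'' Working paper, Columbia University.

\end{thebibliography}

\onehalfspacing
\section{Supplementary Appendix}
\label{app:supp}

\begin{example}[Theorem~\ref{thm:ordered}(i) needs the experiment's MLRP]
There are three equally likely states. Bob is uninformed. Anne's binary signal is high with probability $q_\omega$, which takes the values $0.5$, $0.72$, and $0.9$. Let $\ell_\omega\equiv\log(q_\omega/(1-q_\omega))$. Evaluating the log-likelihood bet gives
\[
\E[J(\beta_A^s,\beta_B^s)]=\E[\Cov(q,\ell\mid s)]=\Cov(q,\ell)-\Cov\bigl(\E[q|s],\E[\ell|s]\bigr).
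\]
Let $s$ reveal whether the state is the middle one. There, $q=0.72$ exceeds its average of $0.7$ over the other two states, while $\ell=\log(18/7)$ is below its average of $\log3$. The last covariance is negative, so average divergence strictly rises.\hfill$\diamond$
\end{example}

\begin{example}[Theorem~\ref{thm:general}(ii) needs conditional independence]
The state $(l,\theta)$ is uniform on $\{1,\ldots,L\}\times\{0,1\}$. Anne and Bob each see a string of $L$ bits. Outside position $l$, the two strings consist of the same fair coin flips. In position $l$, each agent's bit independently equals $\theta$ with probability $2/3$. Neither string is informative about $l$. When the strings coincide, so do the beliefs. When they differ, the beliefs are at distance $1/(3L)$, and announcing $l$ raises this distance to $1/3$. Average disagreement is multiplied by $L$.\hfill$\diamond$
\end{example}

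\begin{example}[The variance of forecasts can rise by any factor]
\label{eg:variance}
The state is $1$ with probability $\eta<1/2$ and $0$ otherwise. Two agents see conditionally independent binary signals that are correct with probability $2/3$. Their forecasts lie in $[0,2\eta]$, so the average squared gap is at most $4\eta^2$. A public alarm sounds for sure in state $1$, and with probability $\eta/(1-\eta)$ in state $0$. This is an MLRP-experiment. The alarm has probability $2\eta$, and after it the forecasts differ by $1/3$ with probability $4/9$. The average squared gap becomes $8\eta/81$. Its ratio to the initial value is unbounded as $\eta\to0$, although the average absolute gap falls by Theorem~\ref{thm:ordered}(ii).\hfill$\diamond$
\end{example}

\end{document}
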